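# LOWER CONFIDENCE BOUNDS FOR STOCHASTIC PROGRAMS WITH BOUNDED COSTS: HOW MANY SAMPLE PROBLEMS REPLACE THE NONCONVEX ONE

Claude

*Autonomous unpublished manuscript*

## FOREWORD

A stochastic program with costs in $[0,1]$ is known only through $s$ independent observations. A natural lower confidence bound for its optimal value uses the most favourable distribution compatible with the data. This gives a nonconvex problem even when the program is convex. It is shown that this problem can be replaced by ordinary sample average problems on random subsamples, whose number depends neither on $s$ nor on the dimension.

For an error probability $\alpha<1/2$, a tolerance $\delta>0$ and all small $\varepsilon$, at most $\exp((z_\alpha+\delta)^2/2\varepsilon)$ such problems are needed, where $z_\alpha$ is the upper normal quantile. The resulting bound is valid for each $s$ and every distribution. Up to the tolerance and a term of order $1/(\varepsilon s)$, it is as high as the nonconvex bound computed after a fraction $\varepsilon$ of the data is discarded. As $\varepsilon$ and then $\delta$ tend to zero, the constant $z_\alpha^2/2$ in the exponent is optimal among all methods that reach the costs only through a solver of weighted sample problems.

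## CONTENTS

1. Introduction
2. Problem formulation
3. The minimum over random subsamples
4. A numerical technique for the lower bound
5. The necessary number of sample problems

References

## 1. INTRODUCTION

We consider the stochastic program

minimize

$$F(x)=\int f(x,\omega)\,dH(\omega) \tag{1}$$

subject to $x\in X$,

where $X\subset R^n$ is the set of decisions and $H$ is the distribution of the random parameter $\omega$. The costs $f$ lie in $[0,1]$, and $H$ is known only through independent observations $\omega_1,\dots,\omega_s$. Any good decision gives an upper estimate of the optimal value $F^*$. To certify that no decision is much better, a lower estimate is needed.

Gaivoronski [7] built from the observations a set $G_s$ of admissible distributions and proposed the bounds

$$f_s^l=\min_{x\in X}\min_{H\in G_s}\int f(x,\omega)\,dH(\omega),\qquad f_s^u=\min_{x\in X}\max_{H\in G_s}\int f(x,\omega)\,dH(\omega). \tag{2}$$

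If (1) is convex, so is the problem for $f_s^u$, and he gave an algorithm for it. The problem for $f_s^l$ is nonconvex, and he left its efficient treatment open.

Later work has either met the same obstacle or avoided it at a price. The lower end of the empirical likelihood intervals of Lam and Zhou [13] and Duchi, Glynn and Namkoong [6] is also a double minimum. Problems of this type are NP-hard in general, see Jiang and Xie [10]. For a single mean there are now nonasymptotic bounds with the width of normal theory (Vlassis and Thomas [19], Ming et al. [16]), but their minimization over $x$ is again not a convex problem in general.

Other methods solve only sample average problems. The replication method of Mak, Morton and Wood [14] divides the data into batches and inherits the downward bias of one batch. Single replication (Bayraksan and Morton [2]) and bagging (Lam and Qian [12], RoyChowdhury and Lam [17]) use the data better, but their coverage is asymptotic. The bounds of Guigues, Juditsky and Nemirovski [8] hold for each $s$, but their margin is set by prescribed constants rather than by the observed variance.

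We look for a lower bound which

- is valid for each $s$ and in every dimension, with no knowledge of variances or Lipschitz constants;
- has the margin of normal theory and the bias of nearly the whole sample;
- requires only sample average problems, which are convex whenever (1) is.

The construction is simple. Omit each observation with a small probability and solve the sample average problem on the rest. Repeat this $Q$ times, take the smallest optimal value, and subtract a term of order $1/s$. We prove that for small $\varepsilon$, and up to an arbitrarily small tolerance,

$$\ln Q\approx \frac{z_\alpha^2}{2\varepsilon}$$

repetitions match the nonconvex bound computed from a fraction $1-\varepsilon$ of the data. We also prove that no method which uses the solver as a black box has a smaller constant in this relation.

Section 2 defines the benchmark and the two requirements on a bound. Section 3 shows that, for every fixed sample, the smallest subsample value lies between two nonconvex bounds with high probability. Section 4 derives the confidence bound, and Section 5 proves that its cost is necessary.

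Several ingredients have earlier sources. Subsample values were used as confidence limits by Hartigan [9], and extremes over disjoint batches by Kuchibhotla, Balakrishnan and Wasserman [11]. Agrawal and Jia [1] obtain optimism from the best of several random models. The proof of Theorem 2 combines a coordinatewise coupling in the manner of Marton [15] with the observation, as in Russo and Zou [18], that a choice among $Q$ candidates carries at most $\ln Q$ units of information. Hiding a point from an optimization oracle is familiar from the approximation of radii, see Brieden et al. [4].

## 2. PROBLEM FORMULATION

*Informal statement.* With few calls to a solver of sample problems, find a number, as large as possible, which lies below $F^*$ with probability $1-\alpha$.

Two assumptions are made throughout:

1. The set $X\subset R^n$ is compact. The function $f$ takes values in $[0,1]$, is continuous in $x$ and is measurable in $\omega$.
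2. The observations are independent and have distribution $H$.

A *problem* is any collection $(X,\Omega,f,H)$ with these properties, where $\Omega$ is the range of $\omega$. Convexity is not used in the proofs. No constant below depends on the problem or on $s$.

For a nonempty $S\subset\{1,\dots,s\}$ put

$$F_S(x)=\frac1{|S|}\sum_{i\in S}f(x,\omega_i),\qquad \sigma_S^2(x)=\frac1{|S|}\sum_{i\in S}\big(f(x,\omega_i)-F_S(x)\big)^2,$$

$$V(S)=\min_{x\in X}F_S(x),\qquad U(S,y)=\min_{x\in X}\Big[F_S(x)-\frac{y\,\sigma_S(x)}{\sqrt{|S|}}\Big]. \tag{3}$$

Set $V(\emptyset)=1$ and $U(\emptyset,y)=0$. For the whole sample we write $F_s$, $\sigma_s$ and $U_s(y)$. Let $\bar\Phi$ be the standard normal upper tail, and let $\bar\Phi(z_\alpha)=\alpha$.

The nonconvex quantity $U$ is our benchmark. It is the first-order form of the empirical likelihood lower limit [6]. The next two lemmas show that it is a confidence bound after a small correction, and that it is essentially at least as high as $f_s^l$.

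Both lemmas use the Berry–Esseen theorem in the following form. Let a sum of independent, identically distributed, centred variables, each bounded by 1 in absolute value, have variance $B^2>0$. Then its distribution function differs from that of $N(0,B^2)$ by at most $1/B$.

**LEMMA 1.** *If $y>0$ and $\bar\Phi(y)<\alpha<1$, there is $C=C(y,\alpha)$ such that*

$$P\{U_s(y)-C/s>F^*\}\le\alpha .$$

**PROOF.** Let $x^*$ solve (1). Put $c_i=f(x^*,\omega_i)-F^*$, $A=\sum c_i$ and $B^2=\operatorname{Var}A\le s$. The event in question implies

$$A>y\Big(\sum c_i^2-A^2/s\Big)^{1/2}+C. \tag{4}$$

Choose $\gamma\in(0,1/2)$ with $\bar\Phi(y\sqrt{1-2\gamma})<\alpha$. Since $\operatorname{Var}\sum c_i^2\le B^2$, each of the events $\sum c_i^2<(1-\gamma)B^2$ and $A^2/s>\gamma B^2$ has probability at most $(\gamma B)^{-2}$. Hence (4) has probability at most

$$\bar\Phi\big(y\sqrt{1-2\gamma}\big)+1/B+2(\gamma B)^{-2}.$$

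This is below $\alpha$ when $B$ exceeds some $B_0(y,\alpha)$. For $B\le B_0$, take $C=B_0/\sqrt\alpha$ and apply Chebyshev's inequality to $A$. ∎

Let $a(s,0)=0$. For $k\ge1$, let $a(s,k)$ be the success probability at which a binomial variable with $s$ trials is at least $k$ with probability $\alpha$. After summation by parts, formula (13) of [7] gives the lower bound of level $\alpha$ in the form

$$f_s^l=\inf_{x\in X}\Big[g_0(x)+\int_{g_0(x)}^1a\big(s,k(x,t)\big)\,dt\Big], \tag{5}$$

where $g_0(x)=\inf_\omega f(x,\omega)$ and $k(x,t)$ is the number of indices $i$ with $f(x,\omega_i)>t$. We take (5) as the definition of $f_s^l$.

**LEMMA 2.** *If $\alpha<1/2$ and $0<y<z_\alpha$, there is $C=C(y,\alpha)$ such that $f_s^l\le U_s(y)+C/s$ for every sample.*

**PROOF.** Let $k\ge1$, $a=a(s,k)$ and $B^2=sa(1-a)$. Chebyshev's inequality, applied on either side of the mean, gives $|k-sa|\le B/\sqrt\alpha$. Therefore

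$$k(s-k)/s\le B^2+|k-sa|\le(B+\alpha^{-1/2})^2 .$$

The Berry–Esseen theorem gives $k-sa\ge yB$ once $B$ exceeds a constant. For smaller $B$ both sides of this inequality are bounded by a constant. Thus, in all cases including $k=0$,

$$a(s,k)\le\frac ks-\frac y{\sqrt s}\sqrt{\frac ks\Big(1-\frac ks\Big)}+\frac Cs .$$

Insert this in (5). The first term, together with $g_0(x)$, yields $F_s(x)$. The square root is the empirical standard deviation of the indicator of $\{f(x,\omega_i)>t\}$. By Minkowski's inequality its integral over $t$ is at least $\sigma_s(x)$. ∎

A random subset of $\{1,\dots,s\}$ is called a *$p$-subsample* if each index is **omitted** from it independently with probability $p$.

*Precise statement.* A *call* submits weights $w_i\ge0$ with $\sum w_i=1$. The answer consists of the optimal value of

$$\min_{x\in X}\sum_{i=1}^s w_if(x,\omega_i), \tag{6}$$

a minimizer, and the $s$ costs of this minimizer. A *procedure with $Q$ calls* sees $X$ and the observations, makes at most $Q$ calls, and returns a number $L_s$. It may be adaptive and randomized. It has no other access to $f$.

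Given $\alpha\in(0,1/2)$ and $\varepsilon,\delta\in(0,1)$, we impose two requirements.

**(A) Validity.** For every problem and every $s$,

$$P\{L_s>F^*\}\le\alpha .$$

**(B) Loss of at most a fraction $\varepsilon$ of the data.** There is a sequence $\rho_s=o(s^{-1/2})$ such that, for every problem and all $s$ and $t$,

$$P\{L_s<t-\rho_s\}\le P\{U(T,z_\alpha+\delta)<t\}+\delta ,$$

where $T$ is an $\varepsilon$-subsample independent of the observations.

Let $Q^*(\alpha,\varepsilon,\delta)$ be the least number of calls with which both requirements can be met.

## 3. THE MINIMUM OVER RANDOM SUBSAMPLES

In this section the sample is fixed and arbitrary, and probabilities refer only to the choice of subsets. Let $S_1,\dots,S_Q$ be independent $p$-subsamples and put

$$W=\min_{q\le Q}V(S_q). \tag{7}$$

Denote by $\mu$ the law of the omission indicators $d=(d_1,\dots,d_s)$ of one $p$-subsample.

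The first theorem shows that $W$ is low enough.

**THEOREM 1.** *Let $0<y<z$ and $0<\delta<1$. There are $p_0>0$ and $C$, depending only on $y,z,\delta$, with the following property. If $p\le p_0$ and $Q\ge\exp(z^2/2p)$, then for every sample*

$$P\Big\{W\le U_s(y)+\frac C{ps}\Big\}\ge1-\delta .$$

**PROOF.** Let $x$ attain $U_s(y)$. Put $c_i=f(x,\omega_i)-F_s(x)$ and $v^2=\sum c_i^2$. Then $|c_i|\le1$, $\sum c_i=0$ and $U_s(y)=F_s(x)-yv/s$. A nonempty set $S$ with omission indicators $d$ satisfies

$$V(S)\le F_S(x)=F_s(x)-\frac1{|S|}\sum d_ic_i . \tag{8}$$

Let $y_1=(y+z)/2$. Choose $b\ge2z$ so large that $y_1^2/(1-z/b)<z^2$.

1\. Suppose that $v<b/p$. The sum $\sum d_ic_i$ has mean zero and variance at most $pv^2$. Its absolute value therefore exceeds $b/p$ with probability at most $p$. Also $|S_1|<s/2$ with probability at most $2p$. Outside these events, (8) gives

$$W\le F_s(x)+\frac{2b}{ps}\le U_s(y)+\frac{(2+z)b}{ps}.$$

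This proves the claim in this case when $3p\le\delta$.

2\. Suppose that $v\ge b/p$. Let $E=\{d:\sum d_ic_i\ge yv\}$. A set whose indicators belong to $E$ is nonempty, because $\sum c_i=0$. By (8) it satisfies $V(S)\le U_s(y)$. It remains to estimate $\mu(E)$ from below.

Let $\nu$ be the product law with omission probabilities $\pi_i=p+y_1c_i/v$. They satisfy $|\pi_i-p|\le pz/b\le p/2$. Under $\nu$ the sum $\sum d_ic_i$ has mean $y_1v$ and variance at most $2pv^2$. Hence

$$\nu(E)\ge1-2p/(y_1-y)^2 .$$

Taylor's formula for the relative entropy of two Bernoulli laws gives

$$D(\nu\|\mu)\le\frac{\sum(\pi_i-p)^2}{2p(1-z/b)(1-2p)}=\frac{y_1^2}{2p(1-z/b)(1-2p)}.$$

Passing to the partition into $E$ and its complement does not increase relative entropy, so

$$D(\nu\|\mu)\ge\nu(E)\ln\frac1{\mu(E)}-\ln2 .$$

By the choice of $b$, these three inequalities yield a number $z_1<z$ such that $\mu(E)\ge\exp(-z_1^2/2p)$ for all small $p$. Both $z_1$ and the threshold for $p$ depend only on $y$ and $z$. All $Q$ subsamples miss $E$ with probability at most $\exp(-Q\mu(E))$, which is below $\delta$ for small $p$. ∎

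The opposite estimate is the main step. The subsample which attains (7) has been selected for its low value, and the set of decisions may be arbitrarily rich. We show that a slight further thinning removes the selection entirely.

**THEOREM 2.** *Let $0<p<\varepsilon<1$, $Q\ge1$ and $0<\delta<1$. Put*

$$y=\frac{\sqrt{2\varepsilon\ln Q}+6\sqrt{\varepsilon/\delta}}{(1-\varepsilon)^{3/2}},\qquad \Gamma=\Big(\frac{\varepsilon}{\varepsilon-p}\Big)^2,\qquad K=(2+y)\Big(y^2+\frac{16\,\Gamma\ln Q}{\delta}\Big).$$

*For every sample one can construct, jointly with $S_1,\dots,S_Q$, an $\varepsilon$-subsample $T$ such that*

$$P\{W\ge U(T,y)-K/|T|\}\ge1-\delta . \tag{9}$$

*The inequality inside (9) is regarded as true when $T$ is empty.*

**PROOF.** Let $S$ be the first of the subsamples which attains (7). Let $d$ be its omission indicators and $\nu$ their law. Since $S$ is one of $Q$ sets, each with law $\mu$, we have $\nu\le Q\mu$. Put

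$$\pi_i=P\{d_i=1\mid d_1,\dots,d_{i-1}\},\qquad \Sigma=\sum_{i=1}^s\frac{(\pi_i-p)^2}{\max(\pi_i,p)},\qquad \lambda=\frac2{\sqrt\delta}.$$

We shall exclude four events, each of probability at most $\lambda^{-2}=\delta/4$.

1\. *The selection changes the conditional probabilities little.* For $a\ge0$, $b>0$ and $0<\theta<1$,

$$a^{1-\theta}b^\theta\le(1-\theta)a+\theta b-\frac{\theta(1-\theta)(a-b)^2}{2\max(a,b)} .$$

This is the inequality of Cartwright and Field [5]. It follows from Taylor's formula in the smaller of the two variables.

Let $\ell_i=p/\pi_i$ if $d_i=1$, and $\ell_i=(1-p)/(1-\pi_i)$ if $d_i=0$. Then

$$E[\ell_i^\theta\mid d_1,\dots,d_{i-1}]=\pi_i^{1-\theta}p^\theta+(1-\pi_i)^{1-\theta}(1-p)^\theta\le1-\frac{\theta(1-\theta)(\pi_i-p)^2}{2\max(\pi_i,p)} .$$

By successive conditioning, the variable $\exp(\theta(1-\theta)\Sigma/2)\prod\ell_i^\theta$ has expectation at most 1. Since $\prod\ell_i=\mu(d)/\nu(d)\ge1/Q$, we obtain

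$$E\exp\big(\theta(1-\theta)\Sigma/2\big)\le Q^\theta. \tag{10}$$

Jensen's inequality with $\theta=1/2$ gives $E\Sigma\le4\ln Q$.

Put $h=\ln\lambda^2$. By (10) and Markov's inequality, outside an event of probability at most $\lambda^{-2}$,

$$\frac\Sigma2\le\frac{\ln Q+h}{1-\theta}+\frac h\theta .$$

For the best $\theta$ the right side equals $(\sqrt{\ln Q+h}+\sqrt h)^2$. As $2h\le\lambda^2$, it follows that

$$\sqrt\Sigma\le\sqrt{2\ln Q}+2\lambda . \tag{11}$$

2\. *Construction of $T$.* Define the omission indicators $d_i'$ of $T$ with independent auxiliary randomization for each $i$.

- If $\pi_i\le\varepsilon$, an index omitted from $S$ stays omitted. An index in $S$ is omitted with probability $(\varepsilon-\pi_i)/(1-\pi_i)$.
- If $\pi_i>\varepsilon$, an index in $S$ stays in. An index omitted from $S$ stays omitted with probability $\varepsilon/\pi_i$.

Given all $d_j$ and $d_j'$ with $j<i$, the probability of $d_i=1$ is still $\pi_i$. In both cases the probability of $d_i'=1$ is therefore exactly $\varepsilon$. Hence $T$ is an $\varepsilon$-subsample.

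An index can belong to $T\setminus S$ only if $d_i=1$ and $\pi_i>\varepsilon$. For $\pi_i>\varepsilon$ we have $\pi_i\le\Gamma(\pi_i-p)^2/\pi_i$. Thus $E|T\setminus S|\le\Gamma E\Sigma\le4\Gamma\ln Q$. Outside an event of probability at most $\lambda^{-2}$,

$$|T\setminus S|\le16\,\Gamma\ln Q/\delta . \tag{12}$$

Given $d$, the indices of $S$ enter $T$ independently, with probabilities

$$r_i=\frac{1-\varepsilon}{1-\tilde\pi_i}\ge1-\varepsilon,\qquad \tilde\pi_i=\min(\pi_i,\varepsilon).$$

Put $r_0=(1-\varepsilon)/(1-p)$. Then $|r_i-r_0|\le|\tilde\pi_i-p|/(1-\varepsilon)$. Moreover,

$$(\tilde\pi_i-p)^2\le\frac{\varepsilon(\pi_i-p)^2}{\max(\pi_i,p)} .$$

This is immediate for $\pi_i\le\varepsilon$. For $\pi_i>\varepsilon$ it holds because $(u-p)^2/u$ increases for $u\ge p$. Consequently

$$\sum_{i\in S}(r_i-r_0)^2\le\frac{\varepsilon\Sigma}{(1-\varepsilon)^2}. \tag{13}$$

3\. *The solution for $S$ remains good on $T$.* If $S$ is empty, then $W=1$ and the inequality in (9) holds. Otherwise let $x$ be a minimizer of $F_S$, chosen as a function of $S$. Put

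$$c_i=f(x,\omega_i)-W,\qquad v^2=\sum_{i\in S}c_i^2,\qquad v_1^2=\sum_{i\in S\cap T}c_i^2 .$$

Then $|c_i|\le1$ and $\sum_Sc_i=0$.

Condition on $d$. The sum $\sum_{S\cap T}c_i$ has mean $\sum_S(r_i-r_0)c_i$ and variance at most $\varepsilon v^2$. By (13), its mean is at most $v\sqrt{\varepsilon\Sigma}/(1-\varepsilon)$. The variable $v_1^2$ has mean at least $(1-\varepsilon)v^2$ and variance at most $\varepsilon v^2$.

Apply Chebyshev's inequality to each of them. Outside two further events of probability at most $\lambda^{-2}$, and when (11) holds,

$$\sum_{i\in S\cap T}c_i\le y_0v,\qquad v_1^2\ge(1-\varepsilon)v^2-\lambda\sqrt\varepsilon\,v ,$$

where

$$y_0=\frac{\sqrt\varepsilon\,(\sqrt{2\ln Q}+3\lambda)}{1-\varepsilon}=y\sqrt{1-\varepsilon}.$$

The second inequality implies

$$v\le\frac{v_1}{\sqrt{1-\varepsilon}}+\frac{\lambda\sqrt\varepsilon}{1-\varepsilon}\le\frac{v_1}{\sqrt{1-\varepsilon}}+y_0 .$$

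Combining these estimates with (12), we find that with probability at least $1-\delta$, either $S$ is empty or

$$\sum_{i\in T}c_i\le y\Big(\sum_{i\in T}c_i^2\Big)^{1/2}+K_0,\qquad K_0=y^2+\frac{16\,\Gamma\ln Q}\delta . \tag{14}$$

4\. *Passage to $U$.* Suppose that (14) holds and $m=|T|\ge1$. Put $e=F_T(x)-W$. If $e\le0$, then $U(T,y)\le W$.

Let $e>0$. We have $\sum_Tc_i=me$ and $\sum_Tc_i^2=m(\sigma_T^2(x)+e^2)\le m$. Hence (14) gives both

$$e\le\frac{y\,\sigma_T(x)}{\sqrt m}+\frac{ye}{\sqrt m}+\frac{K_0}m\qquad\text{and}\qquad e\le\frac y{\sqrt m}+\frac{K_0}m .$$

Substitute the second inequality into the term $ye/\sqrt m$ of the first. This gives

$$U(T,y)-W\le e-\frac{y\,\sigma_T(x)}{\sqrt m}\le\frac{y^2+(1+y)K_0}m\le\frac Km . \qquad ∎$$

The construction of $T$ depends on the sample only through the ordering of the finitely many numbers $V(S)$, so it is measurable in the sample. The law of $T$ is the same for every sample. When the observations are random, $T$ is therefore independent of them.

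Theorems 1 and 2 explain why the hardness of the double minimum is no obstacle. The number $W$ need not be close to $U_s(y)$. With high probability it lies, up to small corrections, between the nonconvex bound for the whole sample and the nonconvex bound for a slightly smaller one.

## 4. A NUMERICAL TECHNIQUE FOR THE LOWER BOUND

The method has three parameters, $p$, $Q$ and $c$.

1. Begin with $Q$ empty sets $S_1,\dots,S_Q$.
2. When $\omega_s$ arrives, add the index $s$ to each set independently with probability $1-p$.
3. When a bound is wanted, solve the $Q$ sample problems and report

$$L_s=\min_{q\le Q}V(S_q)-c/s . \tag{15}$$

**THEOREM 3.** *Let $0<\alpha<1/2$ and $0<\delta<1$. There are $\varepsilon_0>0$ and $C$, depending only on $\alpha$ and $\delta$, such that for every $\varepsilon\le\varepsilon_0$ the parameters $p,Q,c$ can be chosen, independently of $s$ and of the problem, with the following properties.*

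1. *Requirement (A) holds, and*
$$Q\le\exp\frac{(z_\alpha+\delta)^2}{2\varepsilon}.$$
2. *There is an $\varepsilon$-subsample $T$, independent of the observations, such that with probability at least $1-\delta$*
$$L_s\ge U(T,z_\alpha+\delta)-\frac C{\varepsilon s}. \tag{16}$$
*In particular, requirement (B) holds.*
3. *If $z_{\alpha'}>z_\alpha+\delta$, then $U(T,z_\alpha+\delta)$ in (16) may be replaced by the bound (5) of level $\alpha'$ computed from the observations in $T$. In this case $C$ depends also on $\alpha'$.*

**PROOF.**

1\. Put $y=z_\alpha+\delta/4$ and $z=z_\alpha+\delta/2$. Choose $\eta>0$ with

$$\bar\Phi(y)+\eta<\alpha,\qquad z\sqrt{1+\eta}<z_\alpha+\delta .$$

Take $p=\varepsilon/(1+\eta)$ and $Q=\lceil\exp(z^2/2p)\rceil$. The stated bound on $Q$ holds for small $\varepsilon$.

By Theorem 1, $W\le U_s(y)+C_1/(ps)$ with probability at least $1-\eta$. By Lemma 1, $U_s(y)\le F^*+C_2/s$ with probability at least $1-(\alpha-\eta)$. Hence (A) holds with $c=C_1/p+C_2$.

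2\. Apply Theorem 2 with $\delta/2$ in place of $\delta$. As $\varepsilon\to0$, the margin $y$ of that theorem tends to $z\sqrt{1+\eta}$. It is therefore below $z_\alpha+\delta$ for small $\varepsilon$.

The number $\Gamma=(1+1/\eta)^2$ is fixed, so $K\le C_3/\varepsilon$. Also $|T|\ge s/2$ except with probability $2\varepsilon\le\delta/2$. Since $U(T,\cdot)$ is nonincreasing, (16) follows. It gives (B) with $\rho_s=C/(\varepsilon s)$.

3\. On the event just used, $|T|\ge s/2$. Apply Lemma 2 to the observations in $T$. ∎

The constants do not depend on $\varepsilon$, so for a given sample size $\varepsilon$ may be chosen in terms of $s$. For large $s$, take $\varepsilon=(z_\alpha+\delta)^2/(2\ln s)$. Then at most $s$ sample problems are solved, a fraction $O(1/\ln s)$ of the data is lost, and the correction is $O(\ln s/s)$. This holds uniformly over all problems and all dimensions.

Theorem 3 concerns small $\varepsilon$ and hence large $Q$. Validity can also be obtained when $Q$ is small. Let $Z_0,\dots,Z_Q$ be independent standard normal variables, and put

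$$\Lambda(Q,p)=P\big\{\sqrt{1-p}\,Z_0+\sqrt p\,Z_q\ge0\ \text{ for } q=1,\dots,Q\big\}.$$

**THEOREM 4.** *Let $Q\ge1$, $0<p<1$ and $\alpha>\Lambda(Q,p)$. There is $c=c(Q,p,\alpha)$ for which the bound (15) satisfies (A).*

**PROOF.** Take $c_i$ and $B$ as in the proof of Lemma 1, and write $B^2=s\sigma^2$. Let $Y_i\in R^Q$ have the coordinates $c_i\mathbf 1\{i\in S_q\}$. These vectors are independent, identically distributed and centred. Their coordinates have variance $(1-p)\sigma^2$ and correlation $1-p$, and $E|Y_i|^3\le Q^{3/2}\sigma^2$.

If $W>F^*$, then $\sum Y_i$ lies in the nonnegative orthant. We use the theorem of Bentkus [3]. For independent copies of a centred vector $Y\in R^Q$ with identity covariance, the probabilities of any convex set under the normalized sum and under the standard normal law differ by at most $400\,Q^{1/4}E|Y|^3/\sqrt s$. After a linear change of coordinates this gives

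$$P\{W>F^*\}\le\Lambda(Q,p)+C(Q,p)/B .$$

The right side is at most $\alpha$ when $B$ exceeds some $B_0$.

Let $B\le B_0$. If $s\le c$, then $L_s\le0\le F^*$. If $s>c$, the event $L_s>F^*$ implies

$$|S_1|<(1-p)s/2\qquad\text{or}\qquad\sum_{i\in S_1}c_i>(1-p)c/2 .$$

By Chebyshev's inequality its probability is at most

$$\frac4{(1-p)c}+\frac{4B_0^2}{(1-p)^2c^2},$$

which is below $\alpha$ for large $c$. ∎

By symmetry $\Lambda(Q,1/2)=1/(Q+1)$. Twenty half-samples and a correction of order $1/s$ thus give a 95% bound for every problem. Theorem 2 applies to this choice as well, with any $\varepsilon>1/2$ and a larger margin.

Two remarks concern the use of the method. Validity is preserved if the solver returns only a lower estimate of each $V(S_q)$, such as a dual bound. For a decision $\hat x$ chosen independently of the sample, applying the method to $(1+f(x,\omega)-f(\hat x,\omega))/2$ gives an upper confidence bound on the optimality gap $F(\hat x)-F^*$.

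## 5. THE NECESSARY NUMBER OF SAMPLE PROBLEMS

A procedure might try to improve on (15) by using unequal weights, by adapting them to earlier answers, or by examining the minimizers. None of this improves the constant in the exponent.

**THEOREM 5.** *Suppose that a procedure with $Q$ calls satisfies (A) and (B), even if only for problems with convex $X$ and costs affine in $x$. Then for every $z>0$*

$$Q\ge\Big(\bar\Phi(z)-\frac\alpha{1-\delta}\Big)\exp\frac{(1-\varepsilon)z^2}{2\varepsilon}. \tag{17}$$

**PROOF.** We compare a problem on which (B) forces a high answer with one that contains a better decision hidden from the calls.

Take $r>0$ with $r^2<(1-\varepsilon)z^2/\varepsilon$, and put

$$\kappa=\sqrt{1+z^2/r^2},\qquad\theta=\frac z{r^2\kappa},\qquad\beta=\frac1{4(1+\theta)} .$$

Then $\kappa>(1-\varepsilon)^{-1/2}$. Fix numbers

$$(1-\varepsilon)^{-1/2}<k_0<k_1<k_2<\kappa .$$

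We have $\kappa^{-2}+\theta^2r^2=1$ and $\theta z+1/\kappa=\kappa$. By the Cauchy–Schwarz inequality, $\sqrt{1+\eta^2}\ge1/\kappa+\theta r\eta$. Therefore

$$\theta(z-r\eta)+\sqrt{1+\eta^2}\ge\kappa\qquad\text{for all }\eta\ge0 . \tag{18}$$

1\. *The family of problems.* Let $H$ be uniform on $\Omega=\{1,\dots,M\}$, where $M=s^3$. With $|\cdot|$ the Euclidean norm, put

$$X=\{(u,\tau)\in R^M\times[0,1]:|u|\le\beta(1-\tau)\},$$

$$f((u,\tau),\omega)=\frac{1-\tau}2+u_\omega+\tau g(\omega),$$

where $g:\Omega\to[0,1]$ will be specified. The set $X$ is convex and compact. The costs are affine and lie in $[0,1]$.

The observations are distinct with probability at least $1-1/s$. In that case the optimal value of (6) is

$$\min\Big(\frac12-\beta|w|,\ \sum w_ig(\omega_i)\Big).$$

If the first entry is strictly smaller, the minimizer is unique and has $\tau=0$. The whole answer to the call then does not depend on $g$.

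2\. *The first problem.* Take $g\equiv1$. For distinct observations and $|T|=m\ge1$, every $x$ satisfies $F_T(x)\ge1/2-\beta/\sqrt m$ and $\sigma_T(x)\le\beta/\sqrt m$. Hence

$$U(T,z_\alpha+\delta)\ge\frac12-\frac\beta{\sqrt m}-\frac{(z_\alpha+\delta)\beta}m .$$

Since $|T|/s\to1-\varepsilon$ in probability, this is at least $1/2-\beta k_0/\sqrt s$ with probability tending to 1.

Let $E_0$ be the event that the observations are distinct and the procedure, run on this problem, returns

$$L_s\ge1/2-\beta k_1/\sqrt s .$$

Requirement (B) gives $P(E_0)\ge1-\delta-o(1)$.

3\. *The second problem.* Let $\zeta_1,\dots,\zeta_M$ be independent symmetric signs, independent of everything above. Take

$$g(\omega)=\frac12-\frac{\beta k_2}{\sqrt s}+\beta\theta\zeta_\omega .$$

For large $s$ this function takes values in $[0,1]$. The decision $(0,1)$ has expected cost equal to the average of $g$ over $\Omega$, and the average of the signs has variance $s^{-3}$. Thus, with probability tending to 1,

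$$F^*<1/2-\beta k_1/\sqrt s . \tag{19}$$

Fix an outcome in $E_0$, including the internal randomization of the procedure. This fixes its calls on the first problem. The signs $\xi_i=\zeta_{\omega_i}$ are still independent and symmetric.

For a call $w$, put $\eta^2=s\sum(w_i-1/s)^2$, so that $|w|=\sqrt{(1+\eta^2)/s}$. Consider the event that

$$\frac1{\sqrt s}\sum\xi_i\ge z\qquad\text{and}\qquad\sqrt s\sum\Big(w_i-\frac1s\Big)\xi_i\ge-r\eta\ \text{ for each of the calls}. \tag{20}$$

By the central limit theorem and Hoeffding's inequality, its conditional probability is at least $\bar\Phi(z)-Qe^{-r^2/2}-o(1)$, uniformly over $E_0$.

On this event, (18) and $k_2<\kappa$ give, for each call,

$$\sum w_ig(\omega_i)\ge\frac12+\frac\beta{\sqrt s}\big(\theta(z-r\eta)-k_2\big)>\frac12-\beta|w| .$$

By induction on the calls, the procedure receives the same answers on the second problem as on the first. It therefore returns the same $L_s$. When (19) also holds, this value exceeds $F^*$.

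4\. Requirement (A) holds for each realization of the signs, and hence on average over them. Letting $s\to\infty$, we obtain

$$\alpha\ge(1-\delta)\big(\bar\Phi(z)-Qe^{-r^2/2}\big).$$

Now let $r^2$ increase to $(1-\varepsilon)z^2/\varepsilon$. This gives (17). ∎

**COROLLARY.** *If $\alpha/(1-\delta)<1/2$, then*

$$\frac{z_{\alpha/(1-\delta)}^2}2\le\liminf_{\varepsilon\to0}\varepsilon\ln Q^*(\alpha,\varepsilon,\delta)\le\limsup_{\varepsilon\to0}\varepsilon\ln Q^*(\alpha,\varepsilon,\delta)\le\frac{z_\alpha^2}2 .$$

*Both outer terms equal $z_\alpha^2/2$ in the limit $\delta\to0$.*

**PROOF.** For the first inequality use (17) with any $z\in(0,z_{\alpha/(1-\delta)})$. For the last, note that (B) with a smaller tolerance implies (B) with a larger one, and apply Theorem 3 with arbitrarily small tolerance. ∎

Thus, in this limiting sense, a budget of $Q$ sample problems costs a fraction $z_\alpha^2/(2\ln Q)$ of the observations, and random omission attains this price.

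The results have three limitations. The constants in the corrections and the threshold $\varepsilon_0$ have not been optimized, and those given by the proofs are too conservative for small samples. The guarantee holds for each fixed $s$, not simultaneously for all $s$. Theorem 5 applies only to methods that use the solver as a black box. Whether access to subgradients or to the algebraic form of the costs permits a polynomial dependence on $1/\varepsilon$ for general convex programs remains open.
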